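# Robust Intervention in Networks with Aggregate Information: Sharp Rank Bounds for the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker (DM) with quadratic loss intervenes in a random network whose links have known means and variances, and an adversarial Nature chooses how the links covary. Jeong, Lim, and Shin (2026) show that the worst case is unique and row-wise rank-1 when the mean network is invertible and the optimal intervention has no zero entry. We drop both hypotheses and also allow closed convex restrictions on the covariance of $k$ linear aggregates of each row. Whatever the size of the network, Nature has a best response of row-wise rank at most $k+1$ to every intervention, and an equilibrium strategy of row-wise rank at most $k+2$. For generic aggregates and at least $k+2$ agents, each bound is attained on an open set of instances. The best response is unique if the aggregate covariance is known exactly, the data admit a nonsingular link covariance, and the intervention avoids an explicit finite set of hyperplanes. We also characterize the sharp equilibrium rank bound for arbitrary linear information about within-row covariances.

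**Keywords:** robust intervention; network uncertainty; correlation risk; least favorable distribution; matrix completion

## 1 Introduction

A planner who cannot measure how individual links move together often knows something about their totals. Attention weights in a learning network sum to one. A bank supervisor sees the volatility of each bank's total exposure. A health authority has recorded how outcomes varied under earlier allocations. Such information rules out some dependence patterns, and a robust policy should take it into account.

Jeong, Lim, and Shin (2026, henceforth JLS) solve the benchmark in which a decision maker (DM) knows only the mean and variance of each link. In their main theorem, Nature drives all links into a given receiver by one common factor, with signs copied from the intervention. The theorem assumes an invertible mean network and an optimal intervention with no zero entry. The second assumption concerns the solution itself, and it fails on an open set of targets. Moreover, a single known total typically makes every one-factor structure infeasible.

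This paper determines what replaces the rank-1 property. We let the DM have information about $k$ aggregates of each row, and we make neither assumption. It then matters whether Nature merely best-responds to the optimal intervention or plays an equilibrium strategy, which must also make that intervention optimal.

Our main result is that $k+1$ factors suffice for a best response and $k+2$ for an equilibrium strategy (Theorem 1). Neither number depends on the size of the network, and neither can be lowered (Proposition 3). Under explicit nondegeneracy conditions, every best response obeys a vector version of the JLS sign rule, and exact information makes it unique. The JLS theorem is contained in the case $k=0$.

We apply the result to two environments. When only variances are known, we construct the equilibrium with zero entries and show that, for almost every target, the no-zero assumption is necessary for the JLS conclusion (Proposition 1). When rows sum to one and the data are generic, the worst case has rank exactly two and is described by one point in the plane (Proposition 2). We then characterize the number of factors needed under any linear information about within-row covariances (Theorem 2).

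### 1.1 Related Literature

**Intervention in networks.** Galeotti et al. (2020) study targeting in a known network. Our game, its quadratic reduction, and the case $k=0$ without zero entries are due to JLS. Their uniqueness result for network expansion (their Proposition 4) is also a special case of Theorem 1. Damonte et al. (2026) and Cianfanelli et al. (2026) let an adversary choose the variances or covariances of shocks under a variance budget. Here the ambiguity concerns the links.

**Ambiguous dependence.** Correlation ambiguity is known to produce zero holdings in portfolio choice (Liu and Zeng, 2016). Padmanabhan et al. (2018) use partially known correlations in robust optimization, and Koike et al. (2022) study random vectors with a constant sum. Our subject is the rank and uniqueness of the adversary's strategy.

**Low-rank semidefinite programming.** The bounds of Barvinok (1995) and Pataki (1998) grow like $\sqrt n$ in our problem. The rank-1 theorem of Sagnol (2009) covers upper bounds on variances, but not equalities. The closest result is Theorem 1.6(ii) of Tang and Toh (2024). In our setting it gives a feasible matrix of rank at most $k+1$ and a best response of rank at most $k+2$. We lower the latter bound to the sharp value $k+1$, give conditions under which it holds for all best responses, and treat uniqueness and equilibrium strategies.

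Section 4 adapts the Gram dimension of Laurent and Varvitsiotis (2014), and Lemma A2 uses the Schur complement step from their treatment of suspension graphs. Our equilibrium upper bound can also be obtained by combining Lemma A2 with the feasibility bound of Tang and Toh.

## 2 Model

### 2.1 Environment and Robust Objective

**Notation.** Vectors are columns, and $e_j$ is the $j$th coordinate vector. We write $\mathrm{PSD}^n$ and $\mathrm{PD}^n$ for the symmetric positive semidefinite and positive definite matrices, and $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric $X,Y$. The Gram matrix of $q_1,\dots,q_n$ has entries $\langle q_j,q_l\rangle$. For $u\neq0$, let $s(u)=u/\|u\|$, which is the sign of $u$ when $u$ is a real number.

**Network and intervention.** The agents are $N=\{1,\dots,n\}$. The influence $G_{ij}$ of $j$ on receiver $i$ has known mean $m_{ij}$ and standard deviation $v_{ij}\ge0$. Let $\bar G=(m_{ij})$, and let $B_i$ be the covariance matrix of row $i$ of $G$. The DM chooses $x\in\mathbb R^n$, Nature chooses the law of $G$, and the outcome is $Gx$.

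**Robust objective.** The DM has a target $z$, a reference allocation $x^0$, and a cost matrix $C\in\mathrm{PSD}^n$. Her loss $\frac12\big(\mathrm E\|Gx-z\|^2+\|C^{1/2}(x-x^0)\|^2\big)$ depends on Nature's choice only through the profile $\mathbf B=(B_1,\dots,B_n)$, and equals

$$
f(x,\mathbf B)=\frac12\Big(\|\bar Gx-z\|^2+\|C^{1/2}(x-x^0)\|^2+\sum_{i}\langle x,B_ix\rangle\Big).
$$

Put $M=\bar G^\top\bar G$ and $\varphi=\bar G^\top z+Cx^0$.

### 2.2 Uncertainty Set and Aggregate Information

**Row-wise uncertainty.** For each receiver $i$, a matrix $A_i\in\mathbb R^{k_i\times n}$ with columns $a_{i1},\dots,a_{in}$ defines $k_i\ge0$ aggregates of the incoming links. The DM knows that their covariance matrix lies in a closed convex set $\mathcal K_i$. Nature therefore chooses from $\mathcal B=\prod_i\mathcal B_i$, where

$$
\mathcal B_i=\{B\in\mathrm{PSD}^n : B_{jj}=v_{ij}^2\text{ for all }j,\ \ A_iBA_i^\top\in\mathcal K_i\}.
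$$

We assume that each $\mathcal B_i$ is nonempty. It is convex and compact, and every profile in $\mathcal B$ is realized by independent Gaussian rows.

The JLS model has $k_i=0$. A fixed row sum is $A_i=\mathbf 1^\top$ with $\mathcal K_i=\{0\}$. If the rows of $A_i$ are past interventions, $\mathcal K_i$ can record confidence intervals for the variances of the resulting outcomes.

**Solution concepts.** A matrix is a *best response* to $x$ for receiver $i$ if it maximizes $\langle x,Bx\rangle$ over $\mathcal B_i$. We denote the maximum by $\sigma_i(x)^2$, with $\sigma_i(x)\ge0$. A *robust intervention* minimizes $\max_{\mathbf B}f(x,\mathbf B)$. A *least favorable profile*, which is Nature's equilibrium strategy, maximizes $\min_xf(x,\mathbf B)$.

**Properties.** JLS assume Property A ($M\succ0$) and Property B (the robust intervention has no zero entry). We assume neither. The following properties are imposed only where stated. A *circuit* of $A_i$ is a nonzero vector in $\ker A_i$ with inclusion-minimal support. There are finitely many circuits up to scale.

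- **Property R (regularity).** The set $\mathcal B_i$ contains a positive definite matrix.
- **Property E (exactness).** The set $\mathcal K_i$ is a single point.
- **Property G (general position).** The vector $x$ has no zero entry, and $\langle x,c\rangle\ne0$ for every circuit $c$ of $A_i$.

If $k_i=0$, the circuits are multiples of coordinate vectors, so Property G only excludes zero entries. If $A_i=\mathbf 1^\top$, it also excludes ties. Links with $v_{ij}=0$ may be deleted from receiver $i$'s problem before these properties are checked.

## 3 Analysis

### 3.1 Main Theorem: Rank of the Worst Case

**Theorem 1** *The following statements hold in the model of Section 2.*

*(a) (Duality and robust intervention.) Robust interventions and least favorable profiles exist, and*

$$
\min_{x}\max_{\mathbf B\in\mathcal B}f(x,\mathbf B)=\max_{\mathbf B\in\mathcal B}\min_xf(x,\mathbf B).
$$

*The vector $x^*$ is robust and $\mathbf B^*$ is least favorable if and only if each $B_i^*$ is a best response to $x^*$ and*

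$$
\Big(M+C+\sum_iB_i^*\Big)x^*=\varphi. \tag{1}
$$

*All robust interventions have the same mean outcome $\bar Gx^*$. The robust intervention is unique if $M+C\succ0$.*

*(b) (Rank bounds.) For every $x$ and $i$, some best response has rank at most $k_i+1$. Some least favorable profile satisfies $\operatorname{rank}B_i^*\le k_i+2$ for all $i$.*

*(c) (Vector sign rule.) Suppose Properties R and G hold for receiver $i$ and intervention $x$. Then every best response is the Gram matrix of vectors $q_1,\dots,q_n\in\mathbb R^{k_i+1}$. For some vector $\xi$ and matrix $\Gamma$, all but at most $k_i$ of them satisfy*

$$
q_j=v_{ij}\,s(x_j\xi-\Gamma a_{ij}). \tag{2}
$$

*(d) (Uniqueness of the worst case.) If Property E also holds, the best response in (c) is unique. Hence, if Properties R, E, and G hold for every receiver at $x^*$, the least favorable profile is unique and $\operatorname{rank}B_i^*\le k_i+1$ for all $i$.*

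**Relation to JLS.** Let $k_i=0$, and let $v_{ij}>0$ as in the proof in JLS. Properties R and E are then automatic, Property G at $x^*$ is Property B, and (2) reads $q_j=v_{ij}s(x_j)$ up to a common sign. This gives their Theorem 1. Taking $A_i=[\,I\ \ 0\,]$ gives their Proposition 4.

Property E cannot be omitted from (d). Take four links of unit variance and $x=(1,2,1,2)^\top$. Suppose the DM knows only that the sums of the first and second pair each have variance 2. Properties R and G hold. A best response consists of two orthonormal pairs with $q_1+2q_2=q_3+2q_4$, and the second pair can be rotated about this common vector.

The rank bounds also limit the number and size of the scenarios that the DM must consider.

**Corollary 1** *Let $k=\max_ik_i$. Some least favorable profile is generated by a uniform lottery over $k+3$ networks, each satisfying $|G_{ij}-m_{ij}|\le\sqrt{k+2}\,v_{ij}$. If $m_{ij}\ge\sqrt{k+1}\,v_{ij}$ for all $i,j$, then restricting Nature to nonnegative networks leaves the worst-case loss unchanged at every $x$.*

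**Proof sketch of Theorem 1.** Under Property R, all best responses are annihilated by one matrix $S=D+A_i^\top\Lambda A_i-xx^\top\succeq0$ with $D$ diagonal. The difficulty is that $D$ can have zero or negative entries. Testing $S$ on circuits shows that, under Property G, the corresponding columns of $A_i$ are linearly independent. This forces $\dim\ker S\le k_i+1$, and a limit argument gives a low-rank best response without either property. In equilibrium we must also preserve $B_i^*x^*$. One factor reproduces this vector, and $k_i+1$ further factors fit the remaining moments. Appendix A contains the full proofs.

### 3.2 Applications

#### 3.2.1 Variances Only: Neglected Agents

We first return to the JLS model and allow the DM to give some agents nothing. Let $n\ge2$, $k_i=0$, $v_{ij}>0$, $M+C\succ0$, and $\varphi\neq0$. Then $x^*\ne0$ by (1). Define

$$
\alpha_i=\sum_jv_{ij}|x_j^*|,\qquad t_j=\frac{\big(\varphi-(M+C)x^*\big)_j}{\sum_i\alpha_iv_{ij}}.
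$$

**Proposition 1** *Under these assumptions, the following hold.*

*(i) We have $|t_j|\le1$, and $t_j=s(x_j^*)$ whenever $x_j^*\neq0$. With $\theta_j=\arccos t_j$, a least favorable profile is*

$$
(B_i^*)_{jl}=v_{ij}v_{il}\cos(\theta_j-\theta_l). \tag{3}
$$

*(ii) The least favorable profile is unique if and only if $|t_j|=1$ for all $j$.*

*(iii) For $\varphi$ outside a finite union of hyperplanes, three statements are equivalent: Property B holds; the least favorable profile is unique; some least favorable profile is row-wise rank-1. Property B fails on a nonempty open set of $\varphi$.*

Nature correlates a neglected agent's links with the others just enough to remove the DM's incentive to treat that agent. For example, let $n=2$, $\bar G=I$, $C=0$, $v_{ij}=1$, and $z=(3,1)^\top$. Then $x^*=(1,0)^\top$, and (3) sets the correlation in each row to $1/2$. Equation (1) requires the two correlations to average $1/2$, which no row-wise rank-1 profile does.

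#### 3.2.2 Fixed Row Sums: Social Learning

Suppose that receiver $i$'s weights sum to one in every realization, so that $A_i=\mathbf 1^\top$ and $\mathcal K_i=\{0\}$. Write $v_j=v_{ij}$. Assume that all $v_j>0$, that no signed sum $\sum_j\pm v_j$ vanishes, and that $x$ has distinct entries.

Let $p$ be the weighted median agent. That is, the agents with $x_j<x_p$ and those with $x_j>x_p$ each carry less than half of $\sum_jv_j$. We identify the plane with $\mathbb C$.

**Proposition 2** *Under these assumptions, exactly one $\tau\in\mathbb C$ with $\operatorname{Im}\tau>0$ solves*

$$
\sum_{j\ne p}v_j\,s(x_j-\tau)=v_p\,s(x_p-\tau). \tag{4}
$$

*Nature's best response is unique and has rank two. It is the Gram matrix of $q_j=v_js(x_j-\tau)$ for $j\neq p$ and $q_p=-v_ps(x_p-\tau)$. Moreover,*

$$
\sigma_i(x)=\sum_{j\ne p}\frac{v_j(x_j-x_p)^2}{|x_j-\tau|}.
$$

Thus the correlation between two non-median links is the cosine of the angle that their allocations subtend at $\tau$. The median link is reversed, and it keeps the row sum fixed. For $v=(1,1,1)$ and $x=(-1,0,1)$, the point $\tau$ lies at height $1/\sqrt3$ above the origin and $\sigma_i(x)=\sqrt3$. By Corollary 1, this worst case can be realized with nonnegative weights whenever $m_{ij}\ge\sqrt2\,v_{ij}$ for all $j$.

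## 4 General Information and Sharpness

### 4.1 The Number of Factors in Equilibrium

Let $L$ be any linear map on symmetric $n\times n$ matrices whose output includes the diagonal. It lists the statistics about which the DM has information. Section 2 is the case $L(B)=(\operatorname{diag}B,\,ABA^\top)$. The *identified set* of $B\in\mathrm{PSD}^n$ is

$$
\mathcal F(B)=\{B'\in\mathrm{PSD}^n:L(B')=L(B)\}.
$$

Call it *degenerate* if it contains no positive definite matrix, and define

$$
r(L)=\max_{\mathcal F\text{ degenerate}}\ \min_{B\in\mathcal F}\operatorname{rank}B.
$$

This is the number of factors needed to fit degenerate data. It does not involve the game.

**Theorem 2**

*(a) (Upper bound.) Suppose each $\mathcal B_i$ is nonempty, convex, compact, and a union of identified sets of a map $L_i$. Then Theorem 1(a) holds, and some least favorable profile has $\operatorname{rank}B_i^*\le r(L_i)+1$ for all $i$.*

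*(b) (Lower bound.) Fix $L$, $C$, $x^0$, and an invertible $\bar G$. Given true covariances $\hat B_i$, let $\mathcal B_i=\mathcal F(\hat B_i)$. On a nonempty open set of $(z,\hat B_1,\dots,\hat B_n)\in\mathbb R^n\times(\mathrm{PD}^n)^n$, every least favorable profile has $\operatorname{rank}B_1^*\ge r(L)+1$.*

### 4.2 Aggregates and Known Covariances

**Proposition 3** *In (i) and (ii), let $A\in\mathbb R^{k\times n}$ have rank $k$, and let $L(B)=(\operatorname{diag}B,\,ABA^\top)$.*

*(i) Suppose the row space of $A$ contains no coordinate vector. On a nonempty open set of $(x,\hat B)\in\mathbb R^n\times\mathrm{PD}^n$, every best response to $x$ in $\mathcal F(\hat B)$ has rank at least $k+1$.*

*(ii) Suppose $n\ge k+2$ and every $k$ columns of $A$ are linearly independent. Then $r(L)=k+1$.*

*(iii) Suppose instead that $L$ records the diagonal and the entries on the edges of a graph $H$. Then $r(L)\le\operatorname{tw}(H)+1$, where $\operatorname{tw}$ is treewidth. Equality holds if $H$ is chordal and not complete.*

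The hypotheses of (i) and (ii) hold for generic $A$ when $n\ge k+2$. Together with Theorem 2(b), they show that both bounds in Theorem 1(b) are sharp for every $k$. So is the number $k+3$ in Corollary 1, because a lottery over $k+2$ networks has row covariances of rank at most $k+1$.

## 5 Conclusion

The rank-1 property of JLS is the first case of a general count. Nature needs one factor to respond to the intervention, at most one more for each aggregate, and at most one more to sustain the equilibrium. All of these can be necessary. Our results concern the one-shot outcome $Gx$, quadratic loss, and information within rows. Information that couples receivers, such as known column sums, is not covered.

## A Proofs

We drop the index $i$ when working with one receiver. We repeatedly use the fact that $\langle S,B\rangle\ge0$ for $S,B\succeq0$, with equality only if $SB=0$.

**Lemma A1** *Assume Property R. For every $x$ there are a diagonal matrix $D=\operatorname{diag}(d_j)$ and a symmetric matrix $\Lambda$ such that*

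$$
S=D+A^\top\Lambda A-xx^\top\succeq0
$$

*and $SB=0$ for every best response $B$ to $x$.*

**Proof.** Write the receiver's uncertainty set as $\mathrm{PSD}^n\cap\mathcal H$, where $\mathcal H$ is the convex set of symmetric matrices satisfying the moment restrictions. The open cone $\mathrm{PD}^n$ meets $\mathcal H$, so it meets the relative interior of $\mathcal H$. When the relative interiors of convex sets meet, the normal cone of their intersection is the sum of their normal cones (Rockafellar, 1970, Corollary 23.8.1).

At a best response $B$, this gives $xx^\top=T-S$, where $S\succeq0$, $\langle S,B\rangle=0$, and $T$ is normal to $\mathcal H$ at $B$. The set $\mathcal H$ is invariant under translation by $\ker L$, where $L(B)=(\operatorname{diag}B,ABA^\top)$. Hence $T\perp\ker L$, which means that $T=D+A^\top\Lambda A$.

For any other best response $B'$,

$$
0=\langle xx^\top,B'-B\rangle=\langle T,B'-B\rangle-\langle S,B'\rangle\le-\langle S,B'\rangle.
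$$

Therefore $SB'=0$. ∎

**Lemma A2** *Let $L$ be as in Section 4, and suppose that $B$ is a best response to $x$ within $\mathcal F(B)$. Then some $B'\in\mathcal F(B)$ satisfies $B'x=Bx$ and $\operatorname{rank}B'\le r(L)+1$.*

**Proof.** First suppose $Bx\neq0$. Put $b=Bx/\sqrt{\langle x,Bx\rangle}$ and $R=B-bb^\top$. Then $Rx=0$, and $R\succeq0$ by the Cauchy–Schwarz inequality. For each $R'\in\mathcal F(R)$, the matrix $bb^\top+R'$ lies in $\mathcal F(B)$. Optimality of $B$ gives

$$
\langle b,x\rangle^2+\langle x,R'x\rangle\le\langle x,Bx\rangle=\langle b,x\rangle^2,
$$

so $R'x=0$. Thus $\mathcal F(R)$ is degenerate and contains some $R'$ of rank at most $r(L)$. Take $B'=bb^\top+R'$.

Now suppose $Bx=0$. By optimality, every element of $\mathcal F(B)$ annihilates $x$, so only the rank bound is needed. It is trivial if $B=0$. Otherwise choose $j$ with $B_{jj}>0$. The diagonal is constant on $\mathcal F(B)$, so the first case applies with $e_j$ in place of $x$. ∎

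**Proof of Theorem 1.** We prove the parts in the order (a), (c), (d), (b).

*Part (a).* We use only that each $\mathcal B_i\subset\mathrm{PSD}^n$ is nonempty, convex, and compact. Each $\sigma_i(x)=\max_{B\in\mathcal B_i}\|B^{1/2}x\|$ is a seminorm, and so is

$$
\nu(x)=\|\bar Gx\|+\|C^{1/2}x\|+\sum_i\sigma_i(x).
$$

The continuous convex function $F(x)=\max_{\mathbf B}f(x,\mathbf B)$ is invariant under translation by the subspace $\{\nu=0\}$ and is coercive on its orthogonal complement. It therefore has a minimizer $x^*$.

By Danskin's theorem (Bertsekas, 1999, Proposition B.25), $\partial F(x^*)$ is the convex hull of the gradients $\nabla_xf(x^*,\mathbf B)$ over maximizing profiles $\mathbf B$. These profiles form a convex set, and the gradient is affine in $\mathbf B$. Hence some maximizing profile has zero gradient, which is (1).

Since $f$ is convex in $x$, the conditions in (a) say exactly that $(x^*,\mathbf B^*)$ is a saddle point. The existence of a saddle point implies the minimax equality, and the saddle points are then exactly the pairs of optimal strategies. The inner minimum is attained because $f(\cdot,\mathbf B)$ is a nonnegative quadratic.

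Finally, any two robust interventions satisfy (1) with the same $\mathbf B^*$. Their difference lies in the kernel of $M+C+\sum_iB_i^*$, hence in the kernels of $\bar G$ and $C$.

*Part (c).* Take $S$ from Lemma A1, and let $J=\{j:d_j\le0\}$. If the columns $(a_j)_{j\in J}$ were dependent, some circuit $c$ would be supported in $J$. Property G would then give

$$
\langle c,Sc\rangle=\sum_{j\in J}d_jc_j^2-\langle x,c\rangle^2<0,
$$

contradicting $S\succeq0$. So these columns are independent, and $|J|\le k$.

Let $W=\ker S$. Suppose that $w\in W$ satisfies $Aw=0$ and $\langle x,w\rangle=0$. Then $Dw=0$, so $w$ is supported in $J$, and independence gives $w=0$. Thus

$$
w\mapsto(Aw,\langle x,w\rangle)\ \text{ is injective on }W. \tag{5}
$$

In particular, $\dim W\le k+1$.

Every best response has range in $W$. It can therefore be written as $QQ^\top$ with $Q\in\mathbb R^{n\times(k+1)}$ and $SQ=0$. Let $q_j^\top$ be the rows of $Q$, and set $\xi=Q^\top x$ and $\Gamma=Q^\top A^\top\Lambda$. Row $j$ of $SQ=0$ reads

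$$
d_jq_j=x_j\xi-\Gamma a_j. \tag{6}
$$

Property R gives $\|q_j\|=v_j>0$, so (2) follows for $j\notin J$.

*Part (d).* Let $\Delta$ be the difference of two best responses. Its range lies in $W$, its diagonal is zero, and $A\Delta A^\top=0$ by Property E.

We use the following observation. If $X$ is symmetric, $A$ is injective on the range of $X$, and $AXA^\top=0$, then $X=0$. Indeed, injectivity gives $XA^\top=0$. Transposing gives $AX=0$, and injectivity then gives $X=0$.

If $A$ is injective on $W$, the observation shows that $\Delta=0$. Otherwise, by (5), there is $w\in W$ with $Aw=0$ and $\langle x,w\rangle=1$. The equation $Sw=0$ becomes $Dw=x$. Since $x$ has no zero entry, neither does $w$.

Put $\Theta=I-wx^\top$. Then $A\Theta=A$, and $\Theta$ maps $W$ into $W\cap x^\perp$, where $A$ is injective by (5). The observation gives $\Theta\Delta\Theta^\top=0$. Expanding this equation,

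$$
\Delta=wy^\top+yw^\top,\qquad y=\Delta x-\tfrac12\langle x,\Delta x\rangle w.
$$

The zero diagonal gives $w_jy_j=0$ for all $j$. Hence $y=0$ and $\Delta=0$. The claim about least favorable profiles follows from (a) and (c).

*Part (b).* Let $B$ be a best response to an arbitrary $x$. Property G excludes finitely many hyperplanes, so there are vectors $x^t\to x$, $t=1,2,\dots$, that satisfy it. The set $\mathcal F(B+I/t)$ is an uncertainty set with Property R. By (c), it contains a best response $B^t$ to $x^t$ of rank at most $k+1$, and

$$
\langle x^t,B^tx^t\rangle\ge\langle x^t,(B+I/t)x^t\rangle.
$$

The matrices $B^t$ have bounded diagonals, so a subsequence converges. Its limit $B'$ lies in $\mathcal F(B)$, has rank at most $k+1$, and satisfies $\langle x,B'x\rangle\ge\langle x,Bx\rangle$. It is the required best response.

Applying this argument with $x=0$ shows that every identified set contains a matrix of rank at most $k+1$. Hence

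$$
r(L)\le k+1. \tag{7}
$$

Now take a saddle point $(x^*,\mathbf B^*)$ and apply Lemma A2 to each $B_i^*$. The replacements are feasible, have rank at most $k_i+2$, and preserve each vector $B_i^*x^*$. They are therefore best responses satisfying (1). By (a), they form a least favorable profile. ∎

**Proof of Corollary 1.** Suppose a profile has $B_i=Q_iQ_i^\top$ with $Q_i\in\mathbb R^{n\times\ell}$ for all $i$. Let $\zeta$ be uniform on the $\ell+1$ vertices of a regular simplex in $\mathbb R^\ell$ that is centered at zero and has $\|\zeta\|=\sqrt\ell$. Then $\mathrm E\zeta=0$ and $\mathrm E\zeta\zeta^\top=I$. The network $G_{ij}=m_{ij}+(Q_i\zeta)_j$ generates the profile and satisfies $|G_{ij}-m_{ij}|\le\sqrt\ell\,v_{ij}$. Apply Theorem 1(b), with $\ell=k+2$ for the first claim and $\ell=k+1$ for the second. ∎

**Proof of Proposition 1.** Write $B_i$ as the Gram matrix of vectors $q_j$ of length $v_{ij}$. The triangle inequality gives $\|\sum_jx_j^*q_j\|\le\alpha_i$. Equality holds exactly when there is a unit vector $u$ with $q_j=s(x_j^*)v_{ij}u$ for all $j$ in the support of $x^*$. For such a best response,

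$$
(B_ix^*)_j=\alpha_iv_{ij}t_{ij},\qquad t_{ij}=\langle q_j,u\rangle/v_{ij}.
$$

Here $|t_{ij}|\le1$, and $t_{ij}=s(x_j^*)$ on the support. Conversely, every such array arises from the planar vectors $q_j=v_{ij}\big(t_{ij},(1-t_{ij}^2)^{1/2}\big)$. Equation (1) says that $t_j$ is the average of $t_{1j},\dots,t_{nj}$ with the positive weights $\alpha_iv_{ij}$.

*(i)* A saddle point exists, so $t_j$ has the stated properties. The choice $t_{ij}=t_j$ gives (3).

*(ii)* If all $|t_j|=1$, then $t_{ij}=t_j$ and $q_j=t_jv_{ij}u$, which determines each $B_i$. If some $|t_j|<1$, then infinitely many arrays have the required averages because $n\ge2$. They give different vectors $B_ix^*$, hence different profiles.

*(iii)* By (i) and (ii), Property B implies uniqueness, and uniqueness implies that (3) is row-wise rank-1. There are finitely many row-wise rank-1 profiles. For each of them and each $j$, exclude the hyperplane of $\varphi$ on which entry $j$ of $(M+C+\sum_iB_i)^{-1}\varphi$ vanishes. For the remaining $\varphi$, a row-wise rank-1 least favorable profile implies Property B by (1).

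Finally, take any $\beta>0$, $t_1=1$, and $t_2,\dots,t_n\in(-1,1)$, and set

$$
\varphi_j=\beta\Big((M+C)_{j1}+t_j\sum_iv_{i1}v_{ij}\Big).
$$

These vectors form a nonempty open cone. For each of them, $\beta e_1$ and the profile (3) form a saddle point, so Property B fails. ∎

**Proof of Proposition 2.**

*Step 1: Eliminating the median link.* Feasible matrices are the Gram matrices of vectors $q_j$ with $\|q_j\|=v_j$ and $\sum_jq_j=0$. Rank one is impossible because no signed sum vanishes. Put $y_j=x_j-x_p$ for $j\ne p$, and let $\mathcal E$ be the set of positive semidefinite matrices indexed by $N\setminus\{p\}$ with diagonal $(v_j^2)$. After eliminating $q_p$, Nature maximizes $\langle y,By\rangle$ over $B\in\mathcal E$ subject to $\langle\mathbf 1,B\mathbf 1\rangle=v_p^2$.

The unique maximizer over all of $\mathcal E$ is the Gram matrix $B^0$ of the scalars $s(y_j)v_j$. The median property gives $\langle\mathbf 1,B^0\mathbf 1\rangle<v_p^2$. Feasibility and the signed-sum assumption give $\sum_{j\neq p}v_j>v_p$, so the Gram matrix of the scalars $v_j$ satisfies the reverse strict inequality. Mix each of these two matrices with a small amount of $\operatorname{diag}(v_j^2)$. A suitable mixture of the results is feasible and positive definite.

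The reduced problem thus has Properties R and E. It has Property G because the entries of $y$ are distinct and nonzero. By Theorem 1, its solution $B$ is unique and has rank two.

*Step 2: Existence of $\tau$.* Lemma A1 gives $S=D+\lambda\mathbf 1\mathbf 1^\top-yy^\top\succeq0$ with $SB=0$. Hence

$$
0\le\langle S,B^0-B\rangle=\lambda\big(\langle\mathbf 1,B^0\mathbf 1\rangle-v_p^2\big)-\langle y,(B^0-B)y\rangle.
$$

The last inner product is positive, so $\lambda<0$. It follows that $d_j\ge y_j^2-\lambda>0$.

Represent the solution by $q_j\in\mathbb C$, rotated so that $\sigma=\sum_{j\ne p}y_jq_j$ is real and nonnegative. Property R gives $\sigma>0$. With $\tau=x_p-\lambda q_p/\sigma$, equation (6) becomes

$$
d_jq_j=\sigma y_j+\lambda q_p=\sigma(x_j-\tau)\qquad(j\ne p).
$$

Thus $q_j=v_js(x_j-\tau)$ for $j\ne p$, and $\lambda<0$ gives $q_p=-v_ps(x_p-\tau)$. The identity $\sum_jq_j=0$ is (4). The point $\tau$ is not real because the rank is two. After conjugating if necessary, $\operatorname{Im}\tau>0$.

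*Step 3: Every solution of (4) is optimal.* Let $\tau$ solve (4) with $\operatorname{Im}\tau>0$. Define $q_j$ as in the statement and put $w_j=v_j/|x_j-\tau|$. All sums below run over $j\ne p$. The imaginary part of (4) gives $\sum w_j=w_p$, and (4) then gives $\sum w_jy_j=0$. Since $q_j=w_j(y_j+x_p-\tau)$ for $j\neq p$,

$$
\sum y_jq_j=\sum w_jy_j^2=:\sigma>0.
$$

The vectors $(y_j\sqrt{w_j/\sigma})_{j\ne p}$ and $(\sqrt{w_j/w_p})_{j\ne p}$ are orthonormal. For any feasible $(q_j')$, Bessel's inequality applied to each coordinate of $(q'_j/\sqrt{w_j})_{j\ne p}$ gives

$$
\frac{\|\sum y_jq_j'\|^2}{\sigma}+\frac{v_p^2}{w_p}\le\sum\frac{v_j^2}{w_j}=\sum w_j|y_j+x_p-\tau|^2=\sigma+\frac{v_p^2}{w_p}.
$$

So $(q_j)$ is optimal and $\sigma_i(x)=\sigma$, which is the stated formula.

The unique best response determines $(q_j)$ up to an orthogonal map of the plane. The conditions $\sum y_jq_j>0$ and $\operatorname{Im}q_p>0$ fix that map. Then $\tau$ is the common point of the distinct lines $x_j+\mathbb Rq_j$, so it is unique. ∎

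**Proof of Theorem 2.** For (a), the proof of Theorem 1(a) applies unchanged. Lemma A2 then reduces the rank of each component of a saddle point, as in the proof of Theorem 1(b). We prove (b) in two steps.

*Step 1: One instance.* Choose a degenerate set $\mathcal F(R)$ whose minimum rank is $r(L)$. The affine space $R+\ker L$ misses the open cone $\mathrm{PD}^n$. Separating them gives a nonzero $S\succeq0$ with $S\perp\ker L$ and $\langle S,R\rangle\le0$, so $SR=0$. Scale $S$ to have largest eigenvalue one, and let $x$ be a corresponding unit eigenvector. Then $xx^\top\preceq S$ and $Rx=0$.

Set $\hat B_1=xx^\top+R$ and $\hat B_i=0$ for $i>1$. For every $B\in\mathcal F(\hat B_1)$,

$$
\langle x,Bx\rangle\le\langle S,B\rangle=\langle S,\hat B_1\rangle=1=\langle x,\hat B_1x\rangle.
$$

Since $\bar G$ is invertible, we can choose $z$ so that $\varphi=(M+C+\hat B_1)x$. Then $(x,\hat{\mathbf B})$ is a saddle point.

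Any least favorable profile has $B_i^*=0$ for $i>1$, so (1) gives $B_1^*x=\hat B_1x=x$. Hence $B_1^*-xx^\top$ is positive semidefinite, belongs to $\mathcal F(R)$, and has rank one less than $B_1^*$. This proves that $\operatorname{rank}B_1^*\ge r(L)+1$.

*Step 2: Nearby instances.* Suppose that instances $(z^t,\hat{\mathbf B}^t)\to(z,\hat{\mathbf B})$ have least favorable profiles $\mathbf B^t$ with $\operatorname{rank}B_1^t\le r(L)$. Along a subsequence, $\mathbf B^t$ converges to a profile $\mathbf B'$ that is feasible in the limit instance and obeys the same rank bound.

The function $h(z,\mathbf B)=\min_xf(x,\mathbf B)$ is continuous because $M\succ0$. Passing to the limit in $h(z^t,\mathbf B^t)\ge h(z^t,\hat{\mathbf B}^t)$ shows that $\mathbf B'$ is least favorable, contradicting Step 1.

The conclusion therefore holds on a relatively open neighborhood of $(z,\hat{\mathbf B})$ in $\mathbb R^n\times(\mathrm{PSD}^n)^n$. Its intersection with $\mathbb R^n\times(\mathrm{PD}^n)^n$ is open and nonempty. ∎

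**Proof of Proposition 3.**

*(i)* No coordinate vanishes identically on $\ker A$, so $\ker A$ contains a unit vector $x$ with no zero entry. Let $P$ be the orthogonal projection onto the row space of $A$. Then $\hat B=P+xx^\top$ is an orthogonal projection of rank $k+1$. Every $B\in\mathcal F(\hat B)$ has trace $k+1$ and satisfies $PBP=P$, so

$$
0\le\langle I-\hat B,B\rangle=1-\langle x,Bx\rangle.
$$

Equality holds at $\hat B$, and hence at every best response $B$. Therefore

$$
B=\hat BB\hat B=\hat B+xw^\top+wx^\top,\qquad w=PBx.
$$

Comparing diagonals gives $w=0$, so $\hat B$ is the only best response.

Suppose that instances $(x^t,\hat B^t)\to(x,\hat B)$ had best responses $B^t$ of rank at most $k$. Since $\langle x^t,B^tx^t\rangle\ge\langle x^t,\hat B^tx^t\rangle$, a limit point would be a best response to $x$ of rank at most $k$, a contradiction. The claim thus holds near $(x,\hat B)$, and we intersect this neighborhood with $\mathbb R^n\times\mathrm{PD}^n$.

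*(ii)* The upper bound is (7). For the lower bound, let $R=\sum_{j\le k+1}e_je_j^\top$, which is singular because $n\ge k+2$. Let $A'$ consist of the first $k+1$ columns of $A$. Its kernel is spanned by a unit vector $c$ with no zero entry.

Any element of $\mathcal F(R)$ vanishes outside the leading $(k+1)\times(k+1)$ block. On that block it equals $I+\Delta$, where $\Delta$ has zero diagonal and $A'\Delta A'^\top=0$. The last equation gives $(I-cc^\top)\Delta(I-cc^\top)=0$, so $\Delta=cw^\top+wc^\top$ for some $w$. The zero diagonal forces $w=0$. Hence $\mathcal F(R)=\{R\}$, and $r(L)\ge k+1$.

*(iii)* Laurent and Varvitsiotis (2014, Lemma 3) show that every positive semidefinite matrix agrees, on the diagonal and the edges of $H$, with a positive semidefinite matrix of rank at most $\operatorname{tw}(H)+1$. This is the upper bound.

If $H$ is chordal, it has a clique $K$ with $\operatorname{tw}(H)+1$ vertices. If $H$ is not complete, then $K\ne N$. The singular matrix $\sum_{j\in K}e_je_j^\top$ is then the only element of its identified set, which gives equality. ∎
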